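# A Two-Thirds Law for the Mack Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mack bootstrap resamples the standardized residuals of all development periods from a single pool. In the existing theory this is harmless, because late development is assumed to be so small that process uncertainty dominates. We ask what pooling does when development continues up to the edge of the loss triangle, as it does for long settlement delays or on a fine time grid.

In this situation, estimation uncertainty dominates. We prove, without parametric assumptions, that the prediction error of the reserve divided by Mack's standard error is asymptotically standard normal. The Mack bootstrap also has a normal limit, whose variance we compute from the frequency of late payments. If the expected number of payments per accident period stays bounded, this variance is exactly two thirds of the correct one, whatever the claim sizes and whatever the parametric family used in the bootstrap. A nominal 99.5% bound is then exceeded with limiting probability 1.77%. Resampling within columns and the backward bootstrap of Steinmetz and Jentsch (2024) are both shown to be consistent.

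## 1. Introduction

A non-life insurer has to predict its outstanding claims and to quantify how far the prediction may be off. The model of Mack (1993) supplies a standard error for the chain ladder reserve from two conditional moments. For quantiles, England and Verrall (2006) added a bootstrap. It perturbs the development factors with residuals drawn from the whole triangle, and then simulates future claims from a parametric family.

Steinmetz and Jentsch (2022, 2024) developed asymptotic theory for this model and this bootstrap in growing triangles. They assume that the variance parameters satisfy $\sum_j(j+1)^2\sigma_j^2<\infty$. The prediction error is then dominated by process uncertainty and is generally non-Gaussian, and the Mack bootstrap is valid if its parametric family is correct. The resampled residuals matter only through two moments, and only at second order.

Other limit theories keep the size of the triangle fixed and let the volume grow (Harnau and Nielsen, 2018; Engler and Lindskog, 2024). Bischofberger et al. (2020) refine the time grid and prove limit theorems for the development pattern, while studying the reserve by simulation. Van Oirbeek and Verdonck (2026) compare the variance of a residual bootstrap with the predictive variance in a Poisson-gamma model, and find a substantial estimation component on square triangles.

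None of these results determines whether one may pool the residuals when the late columns matter. Mack's assumptions give all standardized errors the same variance, but not the same distribution. Hiabu et al. (2016) warn informally that residuals differ in shape according to the number of underlying claims. The classical failure of the residual bootstrap (Wu, 1986) comes from unequal variances, and it does not occur here. One would therefore expect that pooling does no harm if the bootstrap variance is right and both the true and the bootstrap distribution are asymptotically normal. We show that this expectation is false.

Consider a triangle with $N$ development steps in which a late cell contains a payment with probability about $N^{-\beta}$, where $0\le\beta<2$. For slowly decaying variance parameters we obtain three results. First, the normal approximation with Mack's standard error is valid for every $\beta$. Second, the limit of the Mack bootstrap has $\rho(\beta)$ times the correct variance, where
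$$
\rho(\beta)=\begin{cases}\dfrac{6-4\beta}{6-3\beta},&0\le\beta\le1,\\[2mm] \dfrac23,&1\le\beta<2.\end{cases}\tag{1.1}
$$
So it is consistent if and only if $\beta=0$, and its parametric family plays no role. Third, two schemes that avoid the pool are consistent for every $\beta$. One of them is the backward bootstrap of Steinmetz and Jentsch (2024), which was designed as a second-order refinement and here removes a first-order error.

Two ingredients have classical counterparts. Our variances contain a logarithmically divergent sum, the analogue of a failure of the integrability condition of Woodroofe (1985) for truncated data. Also, Mack's standard error adapts to a truncated variance, as the denominator of Student's statistic does (Giné et al., 1997). The new feature is a second truncation, caused by the pool.

Section 2 sets up the model and Section 3 recalls the Mack bootstrap. Section 4 contains the main theorems. Sections 5 and 6 treat the schemes without pooling, Section 7 gives examples, and Section 8 summarizes. The proofs are in the appendix. Statement numbers of Steinmetz and Jentsch (2024) refer to the arXiv version of March 2023.

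## 2. The Chain Ladder Model

### 2.1. Asymptotic framework and notation

We label $N+1$ accident periods by their age, so that the cumulative claim $C_{i,j}$, $0\le i,j\le N$, is observed if $j\le i$. Our row $i$ is row $I-i$ of Steinmetz and Jentsch (2024), and $N=I+n\to\infty$. The loss triangle and its diagonal are
$$
\mathcal D_N=\{C_{i,j}:j\le i\},\qquad \mathcal Q_N=\{C_{i,i}:0\le i\le N\}.
$$
*Column* $j\in\{0,\dots,N-1\}$ refers to the step from $j$ to $j+1$. It is observed in the $k_j=N-j$ rows $i>j$. We record its position by
$$
\theta_j=\log k_j/\log N\in[0,1],
$$
and write $\sum_A$ for the sum over the columns with $\theta_j\in A$.

The letter $K$ denotes constants that may change from line to line. We write $x_N\preceq y_N$ if $x_N=O(N^\eta y_N)$ for every $\eta>0$, uniformly in any column index. The relation $\preceq_P$ is defined in the same way with $O_P$.

### 2.2. Mack's model and the predictive root

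**Assumption 2.1 (Mack's model).** The rows are independent copies of a Markov chain $(C_j)_{0\le j\le N}$ with values in $[1,\infty)$, whose law may depend on $N$. There are $f_j\ge1$ and $\sigma_j>0$ such that $\varepsilon_j=C_{j+1}-f_jC_j$ satisfies
$$
E(\varepsilon_j\mid C_j)=0,\qquad E(\varepsilon_j^2\mid C_j)=\sigma_j^2C_j .
$$
The quantities $EC_0^2$, $\prod_jf_j$ and $\sum_j\sigma_j^2$ are bounded in $N$.

With $S_j=\sum_{i>j}C_{i,j}$ and $T_j=\sum_{i>j}C_{i,j+1}$, the usual estimators are
$$
\hat f_j=\frac{T_j}{S_j},\qquad \hat\sigma_j^2=\frac1{k_j-1}\sum_{i>j}C_{i,j}\Big(\frac{C_{i,j+1}}{C_{i,j}}-\hat f_j\Big)^2,\qquad \hat\sigma_{N-1}^2=0 .
$$
For any sequence $x$ of development factors, put
$$
U_j(x)=\sum_{i\le j}C_{i,i}\prod_{l=i}^{j-1}x_l,\qquad g_j(x)=\prod_{l=j+1}^{N-1}x_l,
$$
and let $\hat U_j=U_j(\hat f)$ and $\hat g_j=g_j(\hat f)$. Telescoping the products gives
$$
U_N(y)-U_N(x)=\sum_jg_j(x)\,U_j(y)\,(y_j-x_j).\tag{2.1}
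$$
The reserve is $R=\sum_i(C_{i,N}-C_{i,i})$ and its best estimate is $\hat R=\hat U_N-\sum_iC_{i,i}$. The *predictive root* $R-\hat R$ is the sum of a process part and an estimation part,
$$
\Delta_1=\sum_iC_{i,N}-U_N(f),\qquad \Delta_2=U_N(f)-U_N(\hat f).
$$
Collected by columns, the standard error of Mack (1993) is $\widehat{se}=(\hat V_1+\hat V_2)^{1/2}$, where
$$
\hat V_1=\sum_j\hat g_j^2\hat\sigma_j^2\hat U_j,\qquad \hat V_2=\sum_j\lambda_j^2,\qquad \lambda_j=\frac{\hat g_j\hat U_j\hat\sigma_j}{\sqrt{S_j}} .
$$

### 2.3. A stochastic framework for long-tailed and granular triangles

Put $\mu_j=EC_j$, $\mu=\mu_N$, $\sigma=\sigma_{N-1}$ and
$$
v_N=\mu\,\sigma^2N^2\log N .
$$

**Assumption 2.2 (Slowly decaying variance parameters).**

(i) For every $\delta>0$, we have $\max_{\theta_j\le1-\delta}|\sigma_j/\sigma-1|\to0$ and $\prod_{\theta_j\le1-\delta}f_j\to1$.

(ii) For some $\alpha\in[0,3)$, we have $\sigma_j^2\le K\sigma^2(N/(j+1))^\alpha$ for all $j$.

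This allows a fixed sequence $\sigma_j^2\sim cj^{-\alpha}$ with $1<\alpha<3$, whereas Assumption 2.4 of Steinmetz and Jentsch (2024) requires $\alpha>3$. It also allows $\sigma_j^2=c/N$, which arises when a bounded development horizon is cut into $N$ periods.

**Assumption 2.3 (Frequency of late payments).** There are $\beta\in[0,2)$ and, for each $N$, numbers $\pi_0\ge\dots\ge\pi_{N-1}=N^{-\beta}$ with $(j+1)^2\pi_j$ non-decreasing, such that
$$
E\big(C_j\mathbf 1\{C_{j+1}\ne C_j\}\big)\preceq\pi_j,\qquad E\varepsilon_j^4\preceq\sigma_j^4/\pi_j .
$$

For $\pi_j\equiv1$ this is only a bound on the kurtosis. To interpret the general case, note that $\varepsilon_j>0$ forces $C_{j+1}\ne C_j$, so
$$
E|\varepsilon_j|=2E\max(\varepsilon_j,0)\le K\sigma_jP(C_{j+1}\ne C_j)^{1/2}.\tag{2.2}
$$
Together with $\sigma_j^6\le(E|\varepsilon_j|)^2E\varepsilon_j^4$, this gives $\pi_j\preceq P(C_{j+1}\neq C_j)\preceq\pi_j$. Thus $\pi_j$ is the probability of a payment, up to factors $N^{o(1)}$. In particular, a bounded expected number of payments per row implies $\beta\ge1$.

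The last assumption is needed only for statements conditional on the diagonal. It says that a cumulative claim reveals little about its most recent increment.

**Assumption 2.4 (Backward conditional means).** With $\tau_j^2=\sigma_j^{-2}E\big[E(\varepsilon_j\mid C_{j+1})^2\big]$, we have $\sum_{[0,1-\delta]}\tau_j^2\to0$ for every $\delta>0$.

## 3. Mack's Bootstrap Scheme

We use the algorithm as specified in Section 3.1 of Steinmetz and Jentsch (2024), where columns with $\hat\sigma_j=0$ supply no residuals. Call column $j$ *active* if $\hat\sigma_j>0$.

**Step 1.** In every active column, compute the residuals
$$
\hat r_{i,j}=\sqrt{C_{i,j}}\,\big(C_{i,j+1}/C_{i,j}-\hat f_j\big)/\hat\sigma_j,\qquad i>j .
$$

**Step 2.** Pool these residuals and standardize the pool to mean zero and variance one. Draw $r^*_{i,j}$, $i>j$, independently and uniformly from the standardized pool.

**Step 3.** With $a_{i,j}=(C_{i,j}/S_j)^{1/2}$, put
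$$
\xi_j^*=\sum_{i>j}a_{i,j}r_{i,j}^*,\qquad \hat f_j^*=\hat f_j+\hat\sigma_jS_j^{-1/2}\xi_j^* .
$$

**Step 4.** Starting from $C^*_{i,i}=C_{i,i}$, complete the rows independently. Use any family of positive distributions under which $C^*_{i,j+1}$ has conditional mean $\hat f_j^*C^*_{i,j}$ and conditional variance $\hat\sigma_j^2C^*_{i,j}$.

**Step 5.** Compute $R^*-\hat R=\Delta_1^*+\Delta_2^*$, where
$$
\Delta_1^*=\sum_iC_{i,N}^*-U_N(\hat f^*),\qquad \Delta_2^*=U_N(\hat f^*)-U_N(\hat f).
$$
The upper prediction bound of level $p\in(0,1)$ is $\hat R+q^*(p)$, where $q^*(p)$ is the $p$-quantile of $R^*-\hat R$ given $\mathcal D_N$.

If the pool is empty or some $\hat f_j^*$ is not positive, we set the undefined quantities to zero. The probability of this tends to zero. We write $E^*$ and $\operatorname{Var}^*$ for moments given $\mathcal D_N$.

## 4. Asymptotic Theory for the Mack Bootstrap

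Conditional convergence in distribution always means that the Kolmogorov distance between the conditional law and the limit tends to zero in probability.

### 4.1. Asymptotics for reserve prediction: estimation uncertainty

We first derive the benchmark that a bootstrap has to reproduce.

**Theorem 4.1 (Asymptotics for $\Delta_2$).** *Under Assumptions 2.1–2.3, as $N\to\infty$,*
$$
\frac{E\Delta_2^2}{v_N}\to1,\qquad \frac{\Delta_2}{\sqrt{v_N}}\xrightarrow{d}\mathcal N\Big(0,1-\frac\beta2\Big),\qquad \frac{\hat V_2}{v_N}\xrightarrow{p}1-\frac\beta2 .
$$
*If Assumption 2.4 is added, the convergence in distribution also holds conditionally on $\mathcal Q_N$.*

For $\beta>0$, a share $\beta/2$ of $E\Delta_2^2$ comes from payments in the extreme corner of the triangle, which occur with vanishing probability. Mack's estimator misses exactly this share. It is therefore inconsistent for $E\Delta_2^2$, but consistent for the variance of the limit law, which is what a prediction interval requires.

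### 4.2. Bootstrap asymptotics for reserve prediction: estimation uncertainty

**Theorem 4.2 (Bootstrap asymptotics for $\Delta_2^*$ conditional on $\mathcal D_N$).** *Under Assumptions 2.1–2.3, and with $\rho$ from (1.1),*
$$
\frac{\operatorname{Var}^*(\Delta_2^*)}{v_N}\xrightarrow{p}1-\frac\beta2,\qquad\text{but}\qquad \frac{\Delta_2^*}{\sqrt{v_N}}\,\Big|\,\mathcal D_N\xrightarrow{d}\mathcal N\Big(0,\rho(\beta)\Big(1-\frac\beta2\Big)\Big).
$$

### 4.3. Asymptotics for the whole predictive root of the reserve

For $\alpha<2$, the process parts are negligible and we obtain the main result.

**Theorem 4.3 (The two-thirds law).** *Let Assumptions 2.1–2.3 hold with $\alpha<2$. Then, for every choice of the family in Step 4,*
$$
\frac{R-\hat R}{\widehat{se}}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{R^*-\hat R}{\widehat{se}}\,\Big|\,\mathcal D_N\xrightarrow{d}\mathcal N\big(0,\rho(\beta)\big).
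$$
*Consequently, with $\Phi$ the standard normal distribution function,*
$$
P\big(R\le\hat R+q^*(p)\big)\to\Phi\big(\sqrt{\rho(\beta)}\,\Phi^{-1}(p)\big).\tag{4.1}
$$
*If Assumption 2.4 is added, the first limit and (4.1) also hold conditionally on $\mathcal Q_N$, in probability.*

**Remark 4.4 (On the asymptotic results).**

(i) The constant has a simple heuristic explanation. Each range $k\le k_j<2k$ contributes the same amount to $E\Delta_2^2$, but it affects the limit law only if it typically contains payments. The last $k$ columns contain about $k^2N^{-\beta}$ payments, so the relevant columns are those with $\theta_j>\beta/2$.

In the bootstrap, a column must be active and must also draw a large residual. For $\beta\ge1$, about $k^2N^{-\beta}$ of the last $k$ columns are active. Each draws about $k$ residuals, and about one residual in $N$ is large. So the relevant columns are those with $\theta_j>(1+\beta)/3$. The two ranges have lengths $(2-\beta)/2$ and $(2-\beta)/3$.

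(ii) The defect cannot be detected by comparing the exact bootstrap variance of the estimation part with Mack's formula, since the two are asymptotically equal.

(iii) For $\beta>0$, the Mack bootstrap fails to estimate the law of $R-\hat R$ given $\mathcal Q_N$ even without Assumption 2.4. Otherwise this conditional law, rescaled by $\sqrt{v_N}$, would have the non-random limit of Theorem 4.2. The unconditional law would have the same limit, contrary to Theorem 4.1.

(iv) The restriction to $\alpha<2$ marks a real transition. For a fixed model with $\sigma_j^2\sim cj^{-\alpha}$ and $2<\alpha<3$, Theorems 4.1 and 4.2 still apply, but $v_N\to0$ while $E\Delta_1^2\ge\sigma_0^2$. For $\alpha=2$, both parts have variance of order $\log N$, and we do not treat their sum.

## 5. Mack-type Bootstrap Schemes without Pooling

Neither of the following algorithms is new. We show that both remove the defect.

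### 5.1. The column-wise bootstrap

Replace Step 2 by the following step and keep all others.

**Step 2′.** Standardize the residuals of each active column separately to mean zero and variance one. Draw the $r^*_{i,j}$ independently, each from its own column.

### 5.2. The backward bootstrap

This is the algorithm of Section 5.1 of Steinmetz and Jentsch (2024).

**Step 1.** Starting from $C^+_{i,i}=C_{i,i}$, generate the rows of the upper triangle independently by $C^+_{i,j}=C^+_{i,j+1}G^+_{i,j}$. Here $G^+_{i,j}>0$ has conditional mean $1/\hat f_j$ and conditional variance $\hat\sigma_j^2/C^+_{i,j+1}$.

**Step 2.** Compute the chain ladder factors $\hat f_j^+=T_j^+/S_j^+$ of this triangle.

**Step 3.** Generate the lower triangle as in Step 4 of Section 3, with $\hat f_j$ in place of $\hat f_j^*$.

**Step 4.** Compute $R^+-\hat R^+=\Delta_1^++\Delta_2^+$, where
$$
\Delta_1^+=\sum_iC^+_{i,N}-U_N(\hat f),\qquad \Delta_2^+=U_N(\hat f)-U_N(\hat f^+).
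$$

We require of the family in Step 1 that
$$
E(G-EG)^4\le K(\operatorname{Var}G)^2\qquad\text{whenever }\operatorname{Var}G\le(EG)^2.\tag{5.1}
$$
The gamma and log-normal families satisfy this, with $K=9$ and $K=41$.

## 6. Asymptotic Theory for the Schemes without Pooling

**Theorem 6.1 (Consistency without pooling).** *Let Assumptions 2.1–2.3 hold. For the column-wise bootstrap, and for the backward bootstrap under (5.1), the estimation part divided by $\sqrt{v_N}$ converges in distribution to $\mathcal N(0,1-\beta/2)$ conditionally on $\mathcal D_N$.*

*If $\alpha<2$, both bootstrap roots divided by $\widehat{se}$ converge conditionally to $\mathcal N(0,1)$. Their prediction bounds then have asymptotically nominal coverage, also conditionally on $\mathcal Q_N$ if Assumption 2.4 holds.*

No parametric family has to be correctly specified. Theorem 6.3 of Steinmetz and Jentsch (2024), in their regime, takes central limit theorems for the backward estimators as an assumption. Here the limit is derived from the algorithm.

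## 7. Examples

### 7.1. Compound Poisson payments

Fix the laws of $C_0\ge1$ and of a claim size $X>0$, with $EC_0^2<\infty$ and $EX^4<\infty$. Given $C_j$, let $C_{j+1}-C_j$ be the sum of a Poisson$(\pi_jC_j)$ number of independent copies of $\phi X$. Then
$$
f_j=1+\phi\pi_jEX,\qquad \sigma_j^2=\phi^2\pi_jEX^2,\qquad E(\varepsilon_j^4\mid C_j)=\phi^4\pi_jC_jEX^4+3\sigma_j^4C_j^2,
$$
and $P(C_{j+1}\ne C_j\mid C_j)\le\pi_jC_j$. Hence Assumptions 2.1–2.3 hold with $\alpha<2$ in each of the following setups.

- **Long delays.** Take $\phi=1$ and $\pi_j=(j+1)^{-\beta}$ with $1<\beta<2$. The model does not depend on $N$, and $\rho=2/3$.
- **A fine grid.** Take $\phi=1$ and $\pi_j=1/N$. Again $\rho=2/3$.
- **Many small payments.** Take $\phi=N^{\beta-1}$ and $\pi_j=N^{-\beta}$ with $0\le\beta<1$. This gives every value of $\rho$ in $(2/3,1]$.

### 7.2. Negative binomial development

The following version of the model of Verrall (2000) also satisfies Assumption 2.4. Take $\pi_j$ as in either of the first two setups, and put $f_j=1+\pi_j$. Let $C_0$ be geometric on $\{1,2,\dots\}$ with mean $2$. Let $C_{j+1}$ be a sum of $C_j$ independent geometric variables on $\{1,2,\dots\}$ with mean $f_j$.

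Then $\sigma_j^2=\pi_j(1+\pi_j)$, $E(\varepsilon_j^4\mid C_j)\le K\pi_jC_j^2$ and $P(C_{j+1}\ne C_j\mid C_j)\le\pi_jC_j$, which gives Assumptions 2.1–2.3. Each $C_j$ is geometric with mean $\mu_j\ge2$. By Bayes' formula, $C_j-1$ given $C_{j+1}$ is binomial with parameters $C_{j+1}-1$ and $(\mu_j-1)/(\mu_{j+1}-1)$. Therefore
$$
E(\varepsilon_j\mid C_{j+1})=\pi_j\,\frac{C_{j+1}-\mu_{j+1}}{\mu_{j+1}-1},\qquad \tau_j^2\le2\pi_j,
$$
and Assumption 2.4 follows.

### 7.3. Limiting error probabilities

Formula (4.1) gives the following values for the original Mack bootstrap.

| $\beta$ | $\rho(\beta)$ | Coverage of the equal-tailed 95% interval | Probability of exceeding the 99.5% bound |
|---|---|---|---|
| $0$ | $1$ | 95.0% | 0.50% |
| $1/2$ | $8/9$ | 93.5% | 0.76% |
| $[1,2)$ | $2/3$ | 89.0% | 1.77% |

These are limits, not simulation results. The process variance is smaller than $v_N$ only by a factor of order $\log N$, so the table should not be read as a forecast for small triangles.

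## 8. Conclusion

When development continues up to the edge of the triangle, the two steps of the Mack bootstrap exchange their importance. The parametric family for future claims becomes irrelevant, and the way in which residuals are resampled decides validity. With rare late payments, pooling yields a normal limit that is too narrow, by the factor $2/3$ in variance throughout the range $1\le\beta<2$. Mack's standard error with normal quantiles, column-wise resampling and backward resampling all give correct limits.

## Appendix A. Auxiliary results for Section 4

Assumptions 2.1–2.3 hold throughout, $\delta>0$ is small and fixed, and $N$ is large. The symbols $O_P$ and $o_P$ refer to the joint law of the data and the bootstrap variables. Put $\varepsilon_{i,j}=C_{i,j+1}-f_jC_{i,j}$ and $\mathcal F_j=\sigma(C_{i,l}:0\le i\le N,\ l\le j)$.

We use the following standard results. In the first three, the $D_j$ are martingale differences and $V$ is the sum of their conditional variances.

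- *Lenglart's inequality.* $P(|\sum D_j|>x)\le y/x^2+P(V>y)$ for $x,y>0$.
- *Rosenthal's inequality.* $E(\sum D_j)^4\le K(EV^2+\sum ED_j^4)$ (Hall and Heyde, 1980, Theorem 2.12).
- *Martingale CLT.* If $V\to a>0$ for a constant $a$ and the sum of the conditional fourth moments tends to zero, both in probability, then $\sum D_j\xrightarrow{d}\mathcal N(0,a)$ (Hall and Heyde, 1980, Corollary 3.1). By passing to subsequences, this also holds conditionally on the initial $\sigma$-field.
- *Maximal inequalities for averages.* Let $\overline W_k$ be the average of $W_1,\dots,W_k$. If the $W_l$ are i.i.d. and non-negative, then $P(\sup_k\overline W_k>x)\le EW_1/x$. If they are independent and centered with variances at most $K$, the Hájek–Rényi inequality gives $P(\sup_{k\ge n}|\overline W_k|>x)\le2K/(nx^2)$.
- *Approximation.* Call $Z_{N,\delta}$ *negligible* if $\lim_{\delta\to0}\limsup_NP(|Z_{N,\delta}|>x\sqrt{v_N})=0$ for all $x>0$. Suppose that $(X_N-Z_{N,\delta})/\sqrt{v_N}\xrightarrow{d}\mathcal N(0,a_\delta)$, that $a_\delta\to a>0$, and that $Z_{N,\delta}$ is negligible. Then $X_N/\sqrt{v_N}\xrightarrow{d}\mathcal N(0,a)$ (Brockwell and Davis, 1991, Proposition 6.3.9). By Markov's inequality, the same holds for conditional laws.

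### A.1. Weights and parameter estimators

Put
$$
\omega_j=\frac{\mu(j+1)^2\sigma_j^2}{k_jv_N},\qquad \kappa_N=\sum_j\frac{\sigma_j^2}{k_j}.
$$
For $j\ge N/2$, and in particular for $\theta_j\le1-\delta$, the assumptions give
$$
\sigma_j\le K\sigma,\qquad \omega_j\le\frac K{k_j\log N},\qquad N^{-\beta}\le\pi_j\le4N^{-\beta}.\tag{A.1}
$$

**Lemma A.1 (Weights).** *For every interval $A\subset[0,1]$, the sum $\sum_A\omega_j$ tends to the length $|A|$. Moreover, $\kappa_N\to0$ and $\sum_{[0,1-\delta]}\sigma_j^2\to0$. If $\alpha<2$, then $\sum_j(j+1)\sigma_j^2=O(v_N/\log N)$.*

*Proof.* Uniformly for $\theta_j\le1-\delta$, we have $\omega_j\sim1/(k_j\log N)$. The other columns with $j\ge N/2$ have total weight at most $K\delta$ by (A.1). Since $\alpha<3$,
$$
\sum_{j<N/2}\omega_j\le\frac K{N\log N}\sum_j\Big(\frac{j+1}N\Big)^{2-\alpha}=O(1/\log N).
$$
This proves the first claim.

Assumption 2.2(i) and $\sum\sigma_j^2\le K$ imply $\sigma^2\preceq1/N$. Hence $\sum_{[0,1-\delta]}\sigma_j^2\preceq N^{-\delta}$ and $\kappa_N\le K/N+K\sigma^2\log N\to0$. The last claim follows by summing the bound in Assumption 2.2(ii). ∎

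**Lemma A.2 (Uniform laws of large numbers).**

(i) *Uniformly in $j$, the quantities $\hat f_j$, $1/\hat f_j$, $\hat g_j$, $\hat U_j/(j+1)$ and $k_j^{-1}\sum_{i>j}C_{i,j}^2$ are $O_P(1)$.*

(ii) *Uniformly for $\theta_j\in[\delta,1-\delta]$, the quantities $\hat f_j$, $\hat g_j$, $\hat U_j/(\mu N)$ and $S_j/(\mu k_j)$ tend to one in probability.*

(iii) *We have $E(\hat U_j^2/S_j)\le K(j+1)^2/k_j$ for all $j$, and $E(\hat U_j^2/S_j)\sim\mu N^2/k_j$ uniformly for $\theta_j\in[\delta,1-\delta]$.*

*Proof.* Since $EC_{j+1}^2\le(f_j^2+\sigma_j^2)EC_j^2$ and $C_j/\mu_j$ is a martingale, Doob's inequality gives $E\max_jC_j^2\le K$.

Given $\mathcal F_j$, the estimator $\hat f_j$ has mean $f_j$ and variance $\sigma_j^2/S_j\le\sigma_j^2/k_j$. So $M_j=\prod_{l<j}\hat f_l/f_l$ is a martingale with
$$
E\big((M_j/M_i-1)^2\mid\mathcal F_i\big)\le e^{\kappa_N}-1,\qquad i\le j.\tag{A.2}
$$
By Doob's inequality, $\max_j|M_j-1|=o_P(1)$. Now (i) follows from the first maximal inequality, applied to the i.i.d. variables $\max_jC_{i,j}^2$ in increasing and in decreasing order of $i$.

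The relations $S_j=T_j/\hat f_j$ and $T_j=S_{j+1}+C_{j+1,j+1}$, with $S_N=0$, give
$$
T_j=\sum_{i>j}C_{i,i}\prod_{l=j+1}^{i-1}\hat f_l^{-1}.\tag{A.3}
$$
Consequently,
$$
\hat U_j=\mu_j\sum_{i\le j}\frac{C_{i,i}}{\mu_i}\frac{M_j}{M_i},\qquad S_j=\mu_j\sum_{i>j}\frac{C_{i,i}}{\mu_i}\frac{M_j}{M_i}.
$$
The variables $C_{i,i}/\mu_i$ are independent, with mean one and bounded variances. The Hájek–Rényi inequality and Assumption 2.2(i) give (ii).

Finally, (A.2) and Minkowski's inequality yield
$$
\|\hat U_j/(j+1)-\mu_j\|_2\le K(e^{\kappa_N}-1)^{1/2}+K(j+1)^{-1/2}.
$$
Together with $k_j/S_j\le1$ and (ii), this proves (iii). ∎

Put $Y_j=\hat\sigma_j^2/\sigma_j^2$, $e_{i,j}=\varepsilon_{i,j}/(\sigma_j\sqrt{C_{i,j}})$ and $\xi_j=\sum_{i>j}a_{i,j}e_{i,j}$. Given $\mathcal F_j$, the $e_{i,j}$ are independent with mean zero and variance one. Moreover, $\sum_ia_{i,j}^2=1$ and $1\le Ee_{i,j}^4\preceq1/\pi_j$. Therefore
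$$
E\xi_j^4\le3+\sum_{i>j}Ee_{i,j}^4\preceq k_j/\pi_j.\tag{A.4}
$$

**Lemma A.3 (Variance parameter estimators).** *For $k_j\ge2$,*
$$
E(Y_j\mid\mathcal F_j)=1,\qquad E(Y_j-1)^2\preceq\frac1{k_j\pi_j},\qquad P(Y_j>0)\preceq k_j\pi_j .
$$

*Proof.* Expanding the square in $\hat\sigma_j^2$ gives
$$
(k_j-1)(Y_j-1)=\sum_{i>j}(e_{i,j}^2-1)-(\xi_j^2-1).
$$
With (A.4), this proves the first two claims. A column whose observed increments all vanish has $\hat\sigma_j=0$, which proves the third. ∎

**Lemma A.4 (Contributions of the columns to $\hat V_2$).** *For every interval $A\subset[0,1]$,*
$$
v_N^{-1}\sum\nolimits_A\lambda_j^2\xrightarrow{p}|A\cap[\beta/2,1]|.\tag{A.5}
$$
*For $0<t<1-\delta$ and $u\in\{0,1\}$,*
$$
v_N^{-2}\sum\nolimits_{[t,1-\delta]}\lambda_j^4k_j^{-u}\preceq_PN^{-(1+u)t}+N^{\beta-(2+u)t}.\tag{A.6}
$$

*Proof.* By Lemma A.2 and $S_j\ge k_j$,
$$
\lambda_j^2=O_P(1)\,v_N\omega_jY_j\quad\text{uniformly in }j.\tag{A.7}
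$$
On $[\delta,1-\delta]$ the factor $O_P(1)$ is uniformly $1+o_P(1)$. For $\theta_j\le1-\delta$, Lemma A.3 gives $EY_j^2\preceq1+N^\beta/k_j$. Now (A.6) follows from (A.1) and (A.7) by summing over $k_j\ge N^t$.

For (A.5), put $B=[\beta/2+\delta,1-\delta]$. The $Y_j-1$ are martingale differences, so
$$
E\Big(\sum\nolimits_{A\cap B}\omega_j(Y_j-1)\Big)^2\preceq N^\beta\sum_{k\ge N^{\beta/2+\delta}}k^{-3}\le KN^{-2\delta}.
$$
By Lemma A.1, $v_N^{-1}\sum_{A\cap B}\lambda_j^2\to|A\cap B|$ in probability.

The expected number of active columns with $\theta_j<\beta/2-\delta$ is $\preceq N^{-2\delta}$ by Lemma A.3. So these columns contribute zero with probability tending to one. For the remaining columns, $\sum\omega_jY_j$ has mean at most $3\delta+o(1)$. Use (A.7) and let $\delta\to0$. ∎

### A.2. The pool of residuals

The next lemma is the key step. It shows that a pooled residual has the moments of a variable that is of size $N^{b/2}$ with probability $N^{-b}$ and is small otherwise.

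**Lemma A.5 (Moments of the pool).** *Let $b=\min(\beta,1)$. The pool is non-empty with probability tending to one, and a draw $r^*$ from the standardized pool satisfies*
$$
E^*|r^*|\preceq_PN^{-b/2},\qquad E^*r^{*4}\preceq_PN^{b}.
$$

*Proof.* Let $n_0$ be the size of the pool, and let a bar denote an average over it. In every active column,
$$
\sum_{i>j}\hat r_{i,j}^2=k_j-1,\qquad \sum_{i>j}\sqrt{C_{i,j}}\,\hat r_{i,j}=0.\tag{A.8}
$$

*a) Size of the pool.* Put $w_j=\min(1,N\pi_j)$ and $m=\sum_jw_j$. Then $m\ge N^{\min(1,2-\beta)}$, and $\sum_{j\le N/2}w_j\ge m/2$ by monotonicity. For $j\le N/2$, Lemma A.3 gives $EY_j^2\preceq1/w_j$. Hence
$$
\operatorname{Var}\Big(\sum_{j\le N/2}w_jY_j\Big)\le\sum_{j\le N/2}w_j^2EY_j^2\preceq m .
$$
It follows that $\sum_{j\le N/2}w_jY_j\ge m/4$ with probability tending to one, and that $\sum_{j\le N/2}w_j^2Y_j^2\preceq_Pm$. By the Cauchy–Schwarz inequality, the number of active columns with $j\le N/2$ is at least the square of the first sum divided by the second. Each of them supplies at least $N/2$ residuals, so
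$$
1/n_0\preceq_P1/(Nm).\tag{A.9}
$$

*b) First moment.* Let $H_j=\sum_{i>j}C_{i,j}\mathbf 1\{C_{i,j+1}\ne C_{i,j}\}$. In an active column, all cells with zero increment have residuals of the same sign. Using $C_{i,j}\ge1$ and (A.8), we get
$$
\sum_{i>j}|\hat r_{i,j}|\le\sum_{i>j}\sqrt{C_{i,j}}\,|\hat r_{i,j}|\le2\sum_{i>j:\,C_{i,j+1}\ne C_{i,j}}\sqrt{C_{i,j}}\,|\hat r_{i,j}|\le2\sqrt{NH_j}.
$$
Since $H_j$ is zero or at least one, $E\sqrt{H_j}\preceq\min(\sqrt{N\pi_j},N\pi_j)$.

Let $J\le m$ be the number of columns with $N\pi_j\ge1$. The columns $j\ge J$ contribute at most $m$ to the sum of these minima. For $j<J$, we use that $(j+1)^2\pi_j$ is non-decreasing. Comparing with column $N-1$ if $\beta\le1$ (so that $J=N$), and with column $J$ if $\beta>1$, gives
$$
\sqrt{N\pi_j}\le N^{(1-b)/2}\,\frac{J+1}{j+1}.
$$
Thus $\sum_jE\sqrt{H_j}\preceq N^{(1-b)/2}m$, and (A.9) yields $\overline{|\hat r|}\preceq_PN^{-b/2}$.

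*c) Fourth moment.* By (A.8), $\overline{\hat r^4}\le N$, which suffices for $\beta\ge1$. Let $\beta<1$, so that $m=N$. In an active column, $\hat r_{i,j}=(e_{i,j}-a_{i,j}\xi_j)/\sqrt{Y_j}$. Hence
$$
\sum_{i>j}\hat r_{i,j}^4\le32\Big(\sum_{i>j}e_{i,j}^4+\xi_j^4\Big)+k_j^2\,\mathbf 1\{Y_j<1/2\}.
$$
By (A.4), Lemma A.3 and Chebyshev's inequality, the right-hand side has mean $\preceq k_j/\pi_j\le N^{1+\beta}$. Summing over $j$ and using (A.9) gives $\overline{\hat r^4}\preceq_PN^\beta$.

*d) Standardization.* Let $\bar r$ and $s^2$ be the mean and the variance of the pool. By (A.8),
$$
|\bar r|\le|\bar r|\,\overline{\sqrt C}=\Big|\overline{\sqrt C(\hat r-\bar r)}\Big|\le s\,\overline C^{1/2},\qquad \tfrac12\le\overline{\hat r^2}\le s^2(1+\overline C).
$$
Since $\overline C\le\max_jS_j/k_j=O_P(1)$, we have $1/s=O_P(1)$. The lemma follows from $E^*|r^*|^u\le(2/s)^u\,\overline{|\hat r|^u}$ for $u=1$ and $u=4$. ∎

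### A.3. Linearization of the bootstrap root

**Lemma A.6 (Linearization).** *For the original and for the column-wise bootstrap,*
$$
E^*\Big(\Delta_2^*-\sum_j\lambda_j\xi_j^*\Big)^2=o_P(v_N).
$$
*All $\hat f_j^*$ are positive with probability tending to one. If $\alpha<2$, then $\hat V_1=o_P(v_N)$ and $\Delta_1^*=o_P(\sqrt{v_N})$.*

*Proof.* Given $\mathcal D_N$, the $\xi_j^*$ of the active columns are independent with mean zero and variance one. Put $\hat\kappa=\sum_j\hat\sigma_j^2/(\hat f_j^2S_j)=O_P(\kappa_N)$. Each product $\prod_{l=i}^{j-1}\hat f_l^*/\hat f_l$ has bootstrap mean one and bootstrap variance at most $e^{\hat\kappa}-1$. By Doob's inequality, these products tend to one uniformly in probability, which gives positivity.

By (2.1),
$$
\Delta_2^*=\sum_j\lambda_j\xi_j^*\,U_j(\hat f^*)/\hat U_j .
$$
The last factor is a convex combination of the above products and involves only the $\xi_l^*$ with $l<j$. By orthogonality, the mean square in the lemma is at most $(e^{\hat\kappa}-1)\hat V_2=o_P(v_N)$.

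For $\alpha<2$, Lemmas A.1 and A.2 give $\hat V_1=O_P(\sum_j(j+1)\sigma_j^2)=o_P(v_N)$. Given $\mathcal D_N$ and a positive $\hat f^*$, the variable $\Delta_1^*$ is centered with variance
$$
\sum_jg_j(\hat f^*)^2\hat\sigma_j^2U_j(\hat f^*)=(1+o_P(1))\hat V_1 .
$$
Chebyshev's inequality completes the proof. ∎

## Appendix B. Proofs of Section 4

### B.1. Proof of Theorem 4.1

The claim on $\hat V_2$ is (A.5) with $A=[0,1]$. By (2.1),
$$
-\Delta_2=\sum_jD_j,\qquad D_j=g_j(f)\,\frac{\hat U_j}{S_j}\sum_{i>j}\varepsilon_{i,j}.
$$
As $\hat U_j$ and $S_j$ are $\mathcal F_j$-measurable, the $D_j$ are martingale differences. By Lemma A.2(iii), $ED_j^2\le Kv_N\omega_j$ for all $j$, and $ED_j^2\sim v_N\omega_j$ uniformly on $[\delta,1-\delta]$. Lemma A.1 now gives $E\Delta_2^2\sim v_N$.

*a) Reduction to independent rows.* Let $B=[\beta/2+\delta,1-\delta]$. For $\theta_j<\beta/2-\delta$, we have uniformly
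$$
|D_j|\le O_P(N)\,k_j^{-1}\sum_{i>j}|\varepsilon_{i,j}|,
$$
and $E|\varepsilon_j|\preceq\sigma N^{-\beta/2}$ by (2.2) and (A.1). There are at most $N^{\beta/2-\delta}$ such columns, so their sum is $\preceq_P\sigma N^{1-\delta}$ and hence $o_P(\sqrt{v_N})$. The sum over the other columns outside $B$ has second moment at most $K(3\delta+o(1))v_N$, so it is negligible.

On $B$ we may replace $g_j(f)\hat U_j/S_j$ by $N/k_j$. Indeed, by Lemma A.2(ii), the resulting error is a martingale whose conditional variances sum to $o_P(v_N)$, and Lenglart's inequality applies. It remains to consider $\sum_iZ_i$, where
$$
Z_i=\sum_{j<i,\ \theta_j\in B}\frac N{k_j}\,\varepsilon_{i,j}
$$
are independent and centered.

*b) The unconditional limit.* We have
$$
\sum_iEZ_i^2=\sum\nolimits_B\frac{N^2\sigma_j^2\mu_j}{k_j}\sim|B|\,v_N.
$$
Put $d_i^2=\sum_{j<i,\,\theta_j\in B}(N/k_j)^2\sigma_j^2$. Then $\sum_id_i^2=O(v_N)$ and $\max_id_i^2\le K\sigma^2N^{2-\delta}=o(v_N)$. Rosenthal's and Minkowski's inequalities, together with $EC_j^2\le K$, give
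$$
\sum_iEZ_i^4\le K\sum_id_i^4+K\sum\nolimits_B\frac{N^4}{k_j^3}E\varepsilon_j^4=o(v_N^2),\tag{B.1}
$$
because the last sum is $\preceq\sigma^4N^{4-2\delta}$. Hence $\sum_iZ_i/\sqrt{v_N}\xrightarrow{d}\mathcal N(0,|B|)$. Letting $\delta\to0$ proves the claim.

*c) Conditioning on the diagonal.* Given $\mathcal Q_N$, the $Z_i$ are independent with means $h_i=E(Z_i\mid C_{i,i})$. By the Markov property, $E(\varepsilon_j\mid C_i)=E(E(\varepsilon_j\mid C_{j+1})\mid C_i)$ for $i>j$. Thus
$$
\|h_i\|_2\le\sum_{j<i,\ \theta_j\in B}\frac N{k_j}\sigma_j\tau_j\le d_i\Big(\sum\nolimits_B\tau_j^2\Big)^{1/2}.
$$
Under Assumption 2.4, this gives $\sum_iEh_i^2=o(v_N)$. The $h_i$ are independent and centered, so $\sum_ih_i=o_P(\sqrt{v_N})$.

By (B.1), the sum $\sum_iE(Z_i^2\mid C_{i,i})$ has variance $o(v_N^2)$. Therefore the conditional variances of the $Z_i$ sum to $(|B|+o_P(1))v_N$. Again by (B.1), their conditional centered fourth moments sum to $o_P(v_N^2)$. Apply the CLT conditionally on $\mathcal Q_N$ and let $\delta\to0$. ∎

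### B.2. Proof of Theorem 4.2

By Lemma A.6 it suffices to study $\sum_j\lambda_j\xi_j^*$. Its bootstrap variance is $\hat V_2$, which proves the first claim. Put
$$
\gamma=(\beta+b)/3 .
$$
Then $b/2\le\beta/2\le\gamma<1$ and $1-\gamma=\rho(\beta)(1-\beta/2)$. We split the columns into three groups.

*a) Columns with $\theta_j<\gamma-\delta$.* By the Cauchy–Schwarz inequality, $E^*|\xi_j^*|\le\sqrt{k_j}\,E^*|r^*|$. By (A.1) and (A.7), $\lambda_j\sqrt{k_j}=O_P(1)\sqrt{v_NY_j}$ uniformly over these columns. Lemma A.3 gives
$$
E\sqrt{Y_j}\le P(Y_j>0)^{1/2}\preceq(k_jN^{-\beta})^{1/2}.
$$
Combining these bounds with Lemma A.5, we obtain
$$
v_N^{-1/2}\,E^*\Big|\sum_{\theta_j<\gamma-\delta}\lambda_j\xi_j^*\Big|\preceq_PN^{-(b+\beta)/2}\sum_{k<N^{\gamma-\delta}}\sqrt k\le N^{-3\delta/2}.
$$
So these columns contribute $o_P(\sqrt{v_N})$, although those with $\theta_j>\beta/2$ carry their full share of the bootstrap variance.

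*b) Columns with $\theta_j\in A=[\gamma+\delta,1-\delta]$.* Their contribution is the sum of the conditionally independent, centered variables $\lambda_ja_{i,j}r_{i,j}^*$. By (A.5), its bootstrap variance is $(1-\gamma-2\delta+o_P(1))v_N$. By Lemma A.2(i),
$$
\sum_{i>j}a_{i,j}^4=S_j^{-2}\sum_{i>j}C_{i,j}^2=O_P(1)/k_j\quad\text{uniformly in }j.\tag{B.2}
$$
Lemma A.5 and (A.6) with $u=1$ therefore give
$$
v_N^{-2}\sum\nolimits_A\lambda_j^4\sum_{i>j}a_{i,j}^4\,E^*r^{*4}\preceq_PN^{b-2\gamma-2\delta}+N^{b+\beta-3\gamma-3\delta}\le2N^{-2\delta}.
$$
Hence this contribution, divided by $\sqrt{v_N}$, converges conditionally to $\mathcal N(0,1-\gamma-2\delta)$.

*c) The remaining columns.* By (A.5), their contribution is centered with bootstrap variance at most $(3\delta+o_P(1))v_N$, so it is negligible.

Letting $\delta\to0$ gives the limit $\mathcal N(0,1-\gamma)$. ∎

### B.3. Proof of Theorem 4.3

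We have $\Delta_1=\sum_jg_j(f)\sum_{i\le j}\varepsilon_{i,j}$, so $E\Delta_1^2\le K\sum_j(j+1)\sigma_j^2=o(v_N)$ by Lemma A.1. By Lemma A.6, $\Delta_1^*=o_P(\sqrt{v_N})$ and $\hat V_1=o_P(v_N)$. In particular, $\widehat{se}^2/v_N\to1-\beta/2$ in probability. Both limit laws now follow from Theorems 4.1 and 4.2.

The bootstrap limit has a continuous, strictly increasing distribution function. Hence $q^*(p)/\widehat{se}\to\sqrt{\rho(\beta)}\,\Phi^{-1}(p)$ in probability, which gives (4.1). An event of vanishing probability also has vanishing conditional probability given $\mathcal Q_N$, in probability. So the conditional claims follow in the same way from the conditional part of Theorem 4.1. ∎

## Appendix C. Proofs of Section 6

### C.1. Proof of Theorem 6.1 for the column-wise bootstrap

By (A.8), the residuals of an active column are not all equal, so Step 2′ is well defined. After standardization their squares sum to $k_j$, whence $E^*r_{i,j}^{*4}\le k_j$.

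Let $B=[\beta/2+\delta,1-\delta]$. By (B.2) and (A.6) with $u=0$,
$$
\sum\nolimits_B\lambda_j^4\sum_{i>j}a_{i,j}^4E^*r_{i,j}^{*4}=O_P(1)\sum\nolimits_B\lambda_j^4=o_P(v_N^2).
$$
By (A.5) and the CLT, $\sum_B\lambda_j\xi_j^*/\sqrt{v_N}$ converges conditionally to $\mathcal N(0,|B|)$. The other columns have total bootstrap variance $(2\delta+o_P(1))v_N$ and are negligible. Lemma A.6 gives the claim for $\Delta_2^*$, and the remaining claims follow as in Section B.3. ∎

### C.2. Proof of Theorem 6.1 for the backward bootstrap

Let $\mathcal G_j$ be generated by $\mathcal D_N$ and the $C_{i,l}^+$ with $j\le l\le i$. Put
$$
\zeta_j=\frac{\hat f_j}{\hat f_j^+}-1=\frac{\hat f_j}{T_j^+}\sum_{i>j}C^+_{i,j+1}\big(G_{i,j}^+-\hat f_j^{-1}\big),\qquad \Pi_j=\prod_{l=j}^{N-1}(1+\zeta_l).
$$
Given $\mathcal G_{j+1}$, the variable $\zeta_j$ has mean zero and variance $\hat f_j^2\hat\sigma_j^2/T_j^+$. So $\Pi_j$ is a martingale as $j$ decreases from $N$ to $0$.

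*a) Stability.* Apply (A.3) to the observed and to the bootstrap triangle. This shows that $T_j^+/T_j$ is a convex combination of the ratios $\Pi_{j+1}/\Pi_i$, $i>j$.

Stop $\Pi$ when it first leaves $[1/2,2]$. Up to and including that step, $T_j^+\ge T_j/4\ge k_j/4$. Hence the increment $\Pi_{j+1}\zeta_j$ has conditional variance at most $c_j=16\hat f_j^2\hat\sigma_j^2/k_j$. Since $\sum_jc_j=O_P(\kappa_N)$, Doob's inequality gives
$$
\max_j|\Pi_j-1|=o_P(1),\qquad \max_j|T_j^+/T_j-1|=o_P(1).\tag{C.1}
$$
In particular, stopping changes the sums below only with probability tending to zero.

*b) Linearization.* Let $\hat C_{i,N}=C_{i,i}\prod_{l=i}^{N-1}\hat f_l$, so that $\sum_{i\le j}\hat C_{i,N}=\hat f_j\hat g_j\hat U_j$. Then
$$
\Delta_2^+=\sum_i\hat C_{i,N}\Big(1-\frac1{\Pi_i}\Big)=\sum_jD_j^+-\sum_i\hat C_{i,N}\frac{(\Pi_i-1)^2}{\Pi_i},\qquad D_j^+=\hat f_j\hat g_j\hat U_j\Pi_{j+1}\zeta_j .
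$$
For the stopped martingale, $E((\Pi_i-1)^2\mid\mathcal D_N)\le\sum_{j\ge i}c_j$. Hence the last sum is $O_P(\sum_j(j+1)\sigma_j^2/k_j)$. By the Cauchy–Schwarz inequality and Lemma A.1, this is $O_P(\sqrt{\kappa_Nv_N})=o_P(\sqrt{v_N})$.

*c) The limit.* By (C.1) and $T_j=\hat f_jS_j$, the conditional variance of $D_j^+$ is $(1+o_P(1))\hat f_j^3\lambda_j^2$, uniformly in $j$. By Lemma A.2, (A.5) and Lenglart's inequality, the columns outside $B=[\beta/2+\delta,1-\delta]$ are negligible. On $B$, the conditional variances sum to $(|B|+o_P(1))v_N$.

For $\theta_j\in B$, remove from $\zeta_j$ the summands with $C_{i,j+1}^+<\hat f_j^2\hat\sigma_j^2$. This selection is $\mathcal G_{j+1}$-measurable. The removed share of the conditional variance is at most $k_j\hat f_j^2\hat\sigma_j^2/T_j^+$. This tends to zero uniformly in probability, because $\sum_B\hat\sigma_j^2=o_P(1)$ by Lemma A.1. So the removed terms sum to $o_P(\sqrt{v_N})$.

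The retained summands of a column are conditionally independent and centered, and (5.1) applies to each of them. The conditional fourth moments of the modified $D_j^+$ therefore sum to $O_P(1)\sum_B\lambda_j^4$, which is $o_P(v_N^2)$ by (A.6). The martingale CLT, followed by $\delta\to0$, gives the conditional limit $\mathcal N(0,1-\beta/2)$ for $\Delta_2^+/\sqrt{v_N}$.

Finally, given $\mathcal D_N$, the variable $\Delta_1^+$ is centered with variance $\hat V_1$. This is $o_P(v_N)$ for $\alpha<2$, and the remaining claims follow as in Section B.3. ∎
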